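# Worst-Case Limits of Differentiable SVD and Its Extension to $k$ Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled networks have been proposed as a differentiable substitute for the singular value decomposition (SVD) that needs no gap between singular values. We determine how accurate such a substitute can be on all $m\times n$ matrices of norm at most one, where $m\ge n$. We allow the best of $k$ *heads*, each an arbitrary continuous map that returns two orthonormal factors and a diagonal one. For complex matrices we find the optimal worst-case backward error exactly, for every $m$, $n$ and $k$. It is a staircase whose steps are located by Turán numbers. It equals $1$ up to $n$ heads and $1/2$ from there up to $\lfloor (n+1)^2/4\rfloor$ heads. It is still $1/(2n-1)$ with $n(n+1)/2$ heads, while one more head achieves any positive error with an unrolled network of polynomial depth. For real matrices, every error in $(0,1/2)$ takes $\Theta(n^2)$ heads. Finally, over both fields and for $k\le n^2/64$, the optimal worst-case excess value of the training loss of the D-SVD network is $\Theta(n/\sqrt k)$.

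## 1 Introduction

An SVD inside a neural network has to pass gradients, so it is attractive to replace it by an unrolled iteration with learned parameters. Anonymous (n.d.) proposes such a network, D-SVD. It applies Cayley steps to a random orthonormal start and is trained on a loss that is minimized by the singular vectors. That paper says that D-SVD converges without a gap assumption, and it bounds the difference between training and test loss. It does not determine how small the loss can be made.

A single continuous map cannot return singular vectors for every matrix. However, one can run a network from several starts, or train several networks, and keep the best answer. This leads to a quantitative question.

*How accurate can the best of $k$ differentiable SVDs be?*

Obstructions to one continuous diagonalization are well understood, both for exact diagonalization (Grove & Pedersen, 1984; Friedman & Park, 2014) and for arbitrarily accurate diagonalization (Lin, 2009; Xue, 2010). Ziegler (2012) counts the discrete advice needed for exact diagonalization. In his model the answer may depend on the encoding of the input, so it need not be a function of the matrix.

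Counting continuous branches by cup products goes back to Lusternik–Schnirelmann theory (Cornea et al., 2003), and Smale (1987) applied it to algorithms. In machine learning, the closest work is by Xiang & Li (2020), who show that converting rotations to quaternions takes exactly four continuous networks. The Lusternik–Schnirelmann categories of flag manifolds, unitary groups and many Stiefel manifolds are known (Singhof, 1975; Nishimoto, 2007; Cornea et al., 2003). Macías-Virgós et al. (2016) relate the Stiefel case to the Cayley transform.

These tools count branches on one manifold, such as the matrices with a fixed spectrum. Two difficulties remain for the SVD. First, the same heads must serve all spectra, including repeated and zero singular values. Second, the training loss sums over singular vectors, so a head with small loss relative to $n$ can have many of them completely wrong. Our contributions are as follows.

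- For complex matrices, we determine the optimal backward error of $k$ heads exactly (Theorem 1).
- For real matrices, we show that every error in $(0,1/2)$ takes $\Theta(n^2)$ heads. When $m\ge2n$, arbitrary accuracy takes exactly $n(n+1)/2+1$ (Theorem 2).
- Over both fields and for $k\le n^2/64$, we show that the optimal worst-case excess D-SVD loss is $\Theta(n/\sqrt k)$. An untrained network attains this order (Theorem 3).
- For complex matrices, we show that the minimal number of heads reaches error $\epsilon$ at depth polynomial in $n$ and $1/\epsilon$ (Theorem 4).

## 2 Differentiable SVD with Several Heads

We first define the model, and then the network used in all our upper bounds. Notation is collected in Appendix A.

### 2.1 Heads and Their Errors

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $m\ge n\ge1$. Write
$$\mathcal B=\{M\in\mathbb F^{m\times n}:\|M\|\le1\},\qquad \mathrm{St}(m,n)=\{U\in\mathbb F^{m\times n}:U^*U=I\}.$$
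A **head** is a continuous map $M\mapsto(U,S,V)$ on $\mathcal B$, where $U\in\mathrm{St}(m,n)$, $V\in\mathrm{St}(n,n)$, and $S$ is real diagonal. The entries of $S$ may have any order and sign. The optimal backward error is
$$\mathcal E_k=\inf_{k\text{ heads}}\ \sup_{M\in\mathcal B}\ \min_{j\le k}\|M-U_jS_jV_j^*\|. \tag{1}$$

Let $\Lambda=U^*MV$, and let $\mathrm{D^c}(\Lambda)$ be its off-diagonal part. The objective in Eq. (7) of Anonymous (n.d.), taken with all $n$ singular pairs and shifted to have minimum zero, is
$$\ell(M;U,V)=\tfrac12\|\mathrm{D^c}(\Lambda)\|_F^2+\|M\|_*-\operatorname{Re}\operatorname{Tr}\Lambda. \tag{2}$$
We define $\mathcal L_k$ as in (1), with $\ell(M;U_j,V_j)$ in place of the norm.

**Discussion 1.** The model places no restriction on depth, width, weights or training. D-SVD with a fixed start is a head, provided that its step sizes are made continuous and its outputs are kept orthonormal. A start that depends continuously on $M$ is also allowed. The worst input is chosen after the starts, so our lower bounds do not exclude convergence on a fixed matrix from a fresh random start.

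### 2.2 An Unrolled Head

Let $\iota=\begin{bmatrix}I_n\\0\end{bmatrix}\in\mathrm{St}(m,n)$, and put
$$H=\begin{bmatrix}0&M\iota^*\\ \iota M^*&0\end{bmatrix},\qquad C=(I+H/2)(I-H/2)^{-1}.$$
A **start** is a pair $(W_0,V_0)=(R,Q)$ of unitary matrices of sizes $m$ and $n$. One layer computes
$$V_{i+1}=\mathrm{GS}\big((I+M^*M)V_i\big),\qquad \begin{bmatrix}Y\\Z\end{bmatrix}=C\begin{bmatrix}W_i\\I\end{bmatrix},\qquad W_{i+1}=YZ^{-1}, \tag{3}$$
where GS is Gram–Schmidt orthonormalization. At depth $K$ the network returns $V=V_K$ and $U=W_K\iota V_K$. Both updates are classical forms of subspace iteration (Ammar & Martin, 1986). The first seeks the right singular vectors, and the second seeks the polar factor.

Let $L_r(Q)$ be the span of the first $r$ columns of $Q$, and let $\Gamma(W)=\{(Wy,y):y\in\mathbb F^m\}$.

**Lemma 1** (Invariants). *On $\mathcal B$, every $Z$ in (3) has singular values in $[1/3,3]$. The matrices $W_K,V_K$ are unitary and real-analytic in $M$, and*
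$$L_r(V_K)=(I+M^*M)^KL_r(Q),\qquad \Gamma(W_K)=C^K\Gamma(R).$$

For each $M$, fix a polar decomposition $M=\Omega|M|$ with $\Omega\in\mathrm{St}(m,n)$. For $\theta\ge0$, let $E_\theta$ be the spectral subspace of $|M|$ for $(\theta,\infty)$, and let $P_\theta$ project onto it. We measure the defects of a start by
$$b(Q,E)=\dim\big(L_{\dim E}(Q)\cap E^\perp\big),\qquad N(R,\Omega)=\ker(\Omega+R\iota).$$

**Proposition 1** (Gap-Free Limit). *Let $M_\nu\to M$ in $\mathcal B$ and $K_\nu\to\infty$. Suppose that the depth-$K_\nu$ states on input $M_\nu$, from a fixed start $(R,Q)$, converge to $(W,V)$. Let $\Pi_\theta$ project onto $L_{\dim E_\theta}(V)$. Then, for all $\theta\ge0$,*
$$\operatorname{rank}(P_\theta-\Pi_\theta)\le2\,b(Q,E_\theta),\qquad \operatorname{rank}\big((\Omega-W\iota)P_\theta\big)\le\dim\big(N(R,\Omega)\cap E_\theta\big).$$

The input is allowed to vary with the depth. This is what makes our upper bounds uniform on $\mathcal B$.

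## 3 Choosing Starts with Orthogonality Constraints

We want $k$ starts such that no input makes many of them defective. For $R$ there is often an explicit choice, adapted from the covers of Singhof (1975) and Macías-Virgós et al. (2016). Let $\alpha_j=2\pi j/k$.

- If $\mathbb F=\mathbb C$, take $R_j=e^{\mathrm i\alpha_j}I$.
- If $\mathbb F=\mathbb R$ and $m\ge2n$, fix $\iota'\in\mathrm{St}(m,n)$ with $\iota^*\iota'=0$. Take any orthogonal $R_j$ with $R_j\iota=\iota\cos\alpha_j+\iota'\sin\alpha_j$.

We call these the **circle starts**.

**Lemma 2** (Circle Starts). *For every $\Omega\in\mathrm{St}(m,n)$ and every subspace $E\subseteq\mathbb F^n$, at most $\dim E$ of the circle starts have $N(R_j,\Omega)\cap E\ne0$.*

For random starts we use the dimension count behind Kleiman's (1974) transversality theorem. Put
$$\psi(c)=\begin{cases}c(m-n)+c(c-1)/2,&\mathbb F=\mathbb R,\\ 2c(m-n)+c^2,&\mathbb F=\mathbb C.\end{cases}$$

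**Lemma 3** (Random Starts). *For almost all $(Q_j)_{j\le k}$ and almost all $(R_j)_{j\le k}$ under Haar measure, the following hold.*

1. *For every chain of subspaces from $0$ to $\mathbb F^n$, with dimension increments $n_l$, at most $\sum_{l<l'}n_ln_{l'}$ indices $j$ have $b(Q_j,E)>0$ for some $E$ in the chain.*
2. *For every subspace $E$, we have $\sum_jb(Q_j,E)^2\le n^2/4$.*
3. *For every $\Omega$, the numbers $c_j=\dim N(R_j,\Omega)$ satisfy $\sum_j\psi(c_j)\le\psi(n)$ and $\frac1k\sum_jc_j\le1+n/\sqrt k$.*

## 4 Main Results

All proofs are in the appendix. The lower bounds hold for continuous heads, and the upper bounds use smooth heads.

### 4.1 Backward Error

The Turán number $t(n,q)$ is the maximum of $\sum_{l<l'}n_ln_{l'}$ over nonnegative integers with $n_1+\dots+n_q=n$. Define
$$T_{2q-1}=t(n+1,q),\qquad T_{2q}=n+t(n,q)\qquad(q\ge1).$$
Deleting or adding a vertex of a complete multipartite graph shows that $0=T_1\le T_2\le\cdots$. Also $T_{2n-1}=n(n+1)/2-1$, and $T_d=n(n+1)/2$ for $d\ge2n$.

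**Theorem 1** (Exact Error). *Let $\mathbb F=\mathbb C$. For all $m\ge n\ge1$ and $k\ge1$,*
$$\mathcal E_k=\begin{cases}1/d,&T_d<k\le T_{d+1},\\ 0,&k>n(n+1)/2.\end{cases}$$

The first and last steps are as follows.

| Number of heads | $\mathcal E_k$ |
|---|---|
| $1\le k\le n$ | $1$ |
| $n<k\le\lfloor(n+1)^2/4\rfloor$ | $1/2$ |
| $\lfloor(n+1)^2/4\rfloor<k\le n+\lfloor n^2/4\rfloor$ | $1/3$ |
| $n+\lfloor n^2/4\rfloor<k\le\lfloor(n+1)^2/3\rfloor$ | $1/4$ |
| $k=n(n+1)/2$ | $1/(2n-1)$ |
| $k>n(n+1)/2$ | $0$ |

**Remark 1.** Error $1$ is achieved by $S=0$, so $n$ heads do no better in the worst case than returning the zero matrix. At the other end, the hard inputs for $k=n(n+1)/2$ have equally spaced nonzero singular values. Thus, for arbitrary accuracy, all of $\mathcal B$ needs no more heads than one well-separated spectrum does.

**Theorem 2** (Real Matrices). *Let $\mathbb F=\mathbb R$ and $m\ge n$.*

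1. *$\mathcal E_k\ge1/2$ for $k\le\lfloor n/4\rfloor^2$, and $\mathcal E_k=0$ for $k\ge2n^2$.*
2. *If $m\ge2n$, then $\mathcal E_k\ge1/(2n-1)$ for $k\le n(n+1)/2$, and $\mathcal E_k=0$ for all larger $k$.*

### 4.2 Training Loss

**Theorem 3** (Square-Root Law). *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $m\ge n$ and $1\le k\le n^2/64$. Then*
$$\frac{n}{64\sqrt k}\le\mathcal L_k\le\frac{7n}{\sqrt k}.$$
*For almost every choice of $k$ starts and every sufficiently large depth, the network (3) satisfies the upper bound even with the minimum over heads replaced by their average.*

**Remark 2.** In this range, training can improve the worst-case loss of the deep untrained network by at most a constant factor. The same is true of selecting the best head instead of a uniformly random one.

**Remark 3.** The lower bounds in Theorem 2(1) and Theorem 3 use a head only where it is accurate. They remain valid if each head is defined only on an open subset of $\mathcal B$ and these subsets cover $\mathcal B$.

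### 4.3 Depth

The preceding upper bounds use compactness. At the threshold of Theorem 1 we can also bound the depth.

**Theorem 4** (Polynomial Depth). *Let $\mathbb F=\mathbb C$, $m\ge n\ge2$, $k=n(n+1)/2+1$ and $0<\epsilon\le1$. Run (3) with the circle starts and independent Haar matrices $Q_j$, and set $S_j=\operatorname{Re}\operatorname{Diag}(U_j^*MV_j)$. There is a depth*
$$K=\mathcal O\big(n^4\epsilon^{-2}\log(n/\epsilon)\big)$$
*such that, with probability at least $1/2$, all $M\in\mathcal B$ simultaneously satisfy $\min_j\|M-U_jS_jV_j^*\|\le\epsilon$.*

## 5 Conclusion

The number of heads limits the worst-case accuracy of a differentiable SVD, whatever its depth and training. We determined this limit exactly for the complex backward error, and up to a constant for the D-SVD loss when $k\le n^2/64$. We have not determined the full staircase over $\mathbb R$ or the best constant in Theorem 3. We do not claim that the depth in Theorem 4 is optimal.

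## References

G. Ammar and C. Martin. The geometry of matrix eigenvalue methods. *Acta Applicandae Mathematicae*, 5, 1986.

Anonymous. Fast and differentiable matrix inverse and its extension to SVD. Manuscript under double-blind review, n.d.

E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris. *Geometry of Algebraic Curves I*. Springer, 1985.

J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Foundations of Computational Mathematics*, 23, 2023.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

A. Borel. Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts. *Annals of Mathematics*, 57, 1953.

A. Borel. *Seminar on Transformation Groups*. Princeton University Press, 1960.

O. Cornea, G. Lupton, J. Oprea, and D. Tanré. *Lusternik–Schnirelmann Category*. AMS, 2003.

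G. Friedman and E. Park. Unitary equivalence of normal matrices over topological spaces. *arXiv:1409.1905*, 2014.

W. Fulton. *Young Tableaux*. Cambridge University Press, 1997.

K. Grove and G. K. Pedersen. Diagonalizing matrices over $C(X)$. *Journal of Functional Analysis*, 59, 1984.

S. Kleiman. The transversality of a general translate. *Compositio Mathematica*, 28, 1974.

H. Lin. Approximately diagonalizing matrices over $C(Y)$. *arXiv:0909.1598*, 2009.

E. Macías-Virgós, M. J. Pereira-Sáez, and D. Tanré. Cayley transform on Stiefel manifolds. *arXiv:1612.07142*, 2016.

T. Nishimoto. On the Lusternik–Schnirelmann category of Stiefel manifolds. *Topology and its Applications*, 154, 2007.

R. Sadykov. Elementary calculation of the cohomology rings of real Grassmann manifolds. *Pacific Journal of Mathematics*, 289, 2017.

W. Singhof. On the Lusternik–Schnirelmann category of Lie groups. *Mathematische Zeitschrift*, 145, 1975.

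S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3, 1987.

S. Xiang and H. Li. Revisiting the continuity of rotation representations in neural networks. *arXiv:2006.06234*, 2020.

Y. Xue. Approximate diagonalization of self-adjoint matrices over $C(M)$. *arXiv:1002.3962*, 2010.

M. Ziegler. Real computation with least discrete advice. *Annals of Pure and Applied Logic*, 163, 2012.

# Appendix

## A Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $|M|=(M^*M)^{1/2}$, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ for the singular values of $M$ in decreasing order. Projections are orthogonal, and "unitary" means orthogonal when $\mathbb F=\mathbb R$. We put $\beta=\dim_{\mathbb R}\mathbb F$. The published results that we use are stated in Appendix D.

## B Omitted Proofs for Sections 2 and 3

### B.1 Proof of Lemma 1

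Gram–Schmidt preserves the spans of initial columns and is analytic on invertible matrices. This gives the claims about $V_K$.

The matrix $C$ is Hermitian with spectrum in $[1/3,3]$. For $J=\operatorname{diag}(I,-I)$ we have $JHJ=-H$, hence $C^*JC=J$. If $W_i$ is unitary, then $Y^*Y-Z^*Z=W_i^*W_i-I=0$. Therefore $2\|Zx\|^2=\|C(W_ix,x)\|^2$, which bounds the singular values of $Z$. It follows that $YZ^{-1}$ is unitary and analytic, and that its graph is $C\,\Gamma(W_i)$. ∎

### B.2 Proof of Proposition 1

**Claim 1.** *Let $A_\nu\to A$, with all these matrices positive definite. Let $P$ project onto the spectral subspace $E$ of $A$ above a number $\lambda>0$ that is not an eigenvalue. If $K_\nu\to\infty$ and $A_\nu^{K_\nu}L\to L'$ for a subspace $L$, then $\dim(L'\cap E)\ge\dim PL$.*

*Proof.* Choose $L_0\subseteq L$ of dimension $\dim PL$ on which $P$ is injective. The corresponding spectral projections $P_\nu$ of $A_\nu$ converge to $P$. So there are $\eta>0$ and $0<\lambda_-<\lambda<\lambda_+$ such that, for large $\nu$, the spectrum of $A_\nu$ avoids $(\lambda_-,\lambda_+)$ and $\|P_\nu x\|\ge\eta\|x\|$ on $L_0$. Every $y\in A_\nu^{K_\nu}L_0$ then satisfies
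$$\|(I-P_\nu)y\|\le\eta^{-1}(\lambda_-/\lambda_+)^{K_\nu}\|y\|. \tag{4}$$
Hence any subsequential limit of $A_\nu^{K_\nu}L_0$ lies in $L'\cap E$. ∎

Increasing $\theta$ slightly does not change $E_\theta$. So assume that $\theta$ is positive and is not a singular value of $M$. Let $r=\dim E_\theta$.

Claim 1 for $A=I+M^*M$ gives $\dim(L_r(V)\cap E_\theta)\ge r-b(Q,E_\theta)$. The projection onto this intersection cancels in $P_\theta-\Pi_\theta$, which proves the first bound.

The spectral subspace of $C$ above $(2+\theta)/(2-\theta)$ is $E=\{(\Omega x,\iota x):x\in E_\theta\}$. Since $\Gamma(R)^\perp=\Gamma(-R)$, the projection of $\Gamma(R)$ onto $E$ has dimension
$$r-\dim\big(E\cap\Gamma(-R)\big)=r-\dim\big(N(R,\Omega)\cap E_\theta\big).$$
By Claim 1, $E\cap\Gamma(W)$ has at least this dimension. This intersection corresponds to the vectors $x\in E_\theta$ with $\Omega x=W\iota x$, which proves the second bound. ∎

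### B.3 Proof of Lemma 2

For $j\ne j'$ we have $(R_j\iota)^*(R_{j'}\iota)=\gamma I$ with $\gamma\ne1$. If $x\in N(R_j,\Omega)$ and $y\in N(R_{j'},\Omega)$, then $x^*y=(\Omega x)^*\Omega y=\gamma x^*y$. So the kernels are mutually orthogonal, and at most $\dim E$ of them meet $E$ nontrivially. ∎

### B.4 Proof of Lemma 3

Let $G$ be a unitary group acting transitively on a flag or Stiefel manifold $X$. Let $Z_1,\dots,Z_k\subseteq X$ be semialgebraic. The map $g\mapsto g^{-1}x$ is a submersion, so the set
$$\{(x,g_1,\dots,g_k):x\in g_jZ_j\text{ for all }j\}$$
has real dimension at most $\dim X+k\dim G-\sum_j\operatorname{codim}Z_j$. Projection does not increase semialgebraic dimension (Bochnak et al., 1998). Thus, for almost all $(g_j)$,
$$\bigcap_jg_jZ_j\ne\emptyset\quad\Longrightarrow\quad\sum_j\operatorname{codim}Z_j\le\dim X. \tag{5}$$
We apply (5) to finitely many choices of $X$ and $(Z_j)$.

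**Part 2.** The Grassmannian of $r$-planes has dimension $\beta r(n-r)$. A plane $E$ with $b(I,E)=b$ is specified by a $b$-plane in $L_r(I)$ and an $(n-r)$-plane $E^\perp$ containing it. Such planes form a set of dimension at most
$$\beta\big[b(r-b)+r(n-r-b)\big]=\beta\big[r(n-r)-b^2\big].$$
Now (5) gives $\sum_jb(Q_j,E)^2\le r(n-r)\le n^2/4$.

**Part 1.** The flag manifold has dimension $\beta\sum_{l<l'}n_ln_{l'}$. By the preceding count, the flags with a positive defect have codimension at least $\beta$. Apply (5), taking this set for the defective indices and $X$ for the others.

**Part 3.** The dimension of $\mathrm{St}(m,n)$ is $\psi(n)$. An $\Omega$ with $\dim\ker(\Omega+\iota)=c$ is specified by this kernel and an element of $\mathrm{St}(m-c,n-c)$. Such matrices form a set of dimension at most
$$\beta c(n-c)+\psi(n-c)=\psi(n)-\psi(c).$$
So (5) gives $\sum_j\psi(c_j)\le\psi(n)$.

The bound on the average is trivial for $n=1$. For $n\ge2$, we have $\psi(n)>0$. Since $\psi(c)$ is a nonnegative combination of $c$ and $c(c-1)$, we also have $\psi(c)\ge\psi(n)(c-1)_+^2/n^2$ for integers $0\le c\le n$. Hence $\sum_j(c_j-1)_+^2\le n^2$, and Cauchy–Schwarz finishes the proof. ∎

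## C Omitted Proofs for Section 4

### C.1 Proof of Theorem 1: Upper Bound

Assume $k>T_d$. We show that $\mathcal E_k\le1/d$. If $k>n(n+1)/2$, this applies to every $d$ and gives $\mathcal E_k=0$. Use the circle starts and matrices $Q_j$ as in Lemma 3.

**Rounding.** Cut $[0,1]$ at the positive numbers $1-2l/d$, $l\ge1$, and assign each cut point to the piece below it. Let $g$ send each piece to its midpoint, with one exception: for odd $d$, it sends the lowest piece $[0,1/d]$ to $0$. Then $|g(s)-s|\le1/d$ on $[0,1]$.

Put $\theta_*=0$ for even $d$ and $\theta_*=1/d$ for odd $d$. Call $j$ *good for $M$* if $b(Q_j,E_\theta)=0$ at every cut point $\theta$, and $N(R_j,\Omega)\cap E_{\theta_*}=0$.

**A good index exists.** We count the other indices by Lemmas 2 and 3(1).

- If $d=2q$, there are $q$ pieces. At most $n+t(n,q)=T_d$ indices are not good.
- If $d=2q+1$, let $n_0$ singular values lie in the lowest piece and $n_1,\dots,n_q$ in the others. At most
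$$(n-n_0)+\sum_{0\le l<l'\le q}n_ln_{l'} \tag{6}$$
indices are not good. This is the number of edges of the complete multipartite graph with parts $n_0+1,n_1,\dots,n_q$. So it is at most $t(n+1,q+1)=T_d$.

**Uniform convergence.** Let $\mathcal S$ be the set of diagonal matrices with nonincreasing entries in $[0,1]$. We claim that
$$\limsup_{K\to\infty}\ \sup_{M\in\mathcal B}\ \min_j\ \min_{S\in\mathcal S}\|M-U_jSV_j^*\|\le1/d. \tag{7}$$
Take depths $K_\nu\to\infty$ and inputs $M_\nu$ approaching the left side. Pass to a subsequence along which $M_\nu\to M$ and all $k$ states converge. Let $(W,V)$ be the limit state of an index that is good for $M$.

By Proposition 1, $\Pi_\theta=P_\theta$ at every cut point, so $Vg(\Sigma)V^*=g(|M|)$. Also $W\iota=\Omega$ on $E_{\theta_*}$. With $U=W\iota V$, this gives
$$M-Ug(\Sigma)V^*=\begin{cases}W\iota\,\big(|M|-g(|M|)\big),&d\text{ even},\\ \Omega\,\big(|M|-g(|M|)\big),&d\text{ odd}.\end{cases}$$
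Both expressions have norm at most $1/d$. Using the fixed matrix $g(\Sigma)\in\mathcal S$ along the sequence proves (7).

**A smooth diagonal factor.** Fix $K$, $j$ and $\epsilon>0$. A minimizer $S\in\mathcal S$ at one input is within $\epsilon$ of optimal on a neighborhood of that input. Combine finitely many such minimizers by a smooth partition of unity on $\mathcal B$. The error is convex in $S$, so the resulting $S_j(M)$ is within $\epsilon$ of optimal everywhere. Thus $\mathcal E_k\le1/d$. ∎

### C.2 Proof of Theorem 1: Lower Bound

Assume $k\le T_{d+1}$. We show that $\mathcal E_k\ge1/d$.

Let $q=\lceil d/2\rceil$, and define the levels $\lambda_l=1-2(l-1)/d$ for $1\le l\le q$. For even $d$, also allow the level $0$. Distinct levels are at least $2/d$ apart, and positive levels are at least $1/d$.

Let $X$ be the manifold of matrices with singular value $\lambda_l$ of multiplicity $n_l$, and singular value $0$ of multiplicity $n_0$. For odd $d$ we require $n_0=0$. Put
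$$r=n-n_0,\qquad D=\sum_{0\le l<l'\le q}n_ln_{l'}.$$
Choose the multiplicities to maximize $r+D$. The maximum is $n+t(n,q)$ for odd $d$. For even $d$ it is $t(n+1,q+1)$, as in (6). In both cases $r+D=T_{d+1}$.

**Claim 2.** *Over either field, let $O\subseteq X$ be the open set on which a given head has error below $1/d$. Every cohomology class of $X$ of positive degree restricts to zero on $O$.*

*Proof.* Let $\mathcal N$ be the set of matrices whose ordered singular values each differ from those of $X$ by less than $1/d$. Rounding singular values to the nearest level defines a map $\rho:\mathcal N\to X$ that fixes $X$.

This map is continuous. Indeed, $\rho(A)=A\,\gamma(|A|)$, where $\gamma(s)=\lambda_l/s$ for $|s-\lambda_l|<1/d$ and, for even $d$, $\gamma=0$ on $[0,1/d)$. These intervals are disjoint and relatively open in $[0,\infty)$, and those around positive levels exclude $0$.

For $M\in O$, Weyl's inequality shows that the segment from $M$ to $USV^*$ lies in $\mathcal N$. Applying $\rho$ to this segment deforms the inclusion $O\to X$ to the map
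$$M\mapsto U(M)\,\bar S(M)\,V(M)^*.$$
Here $\bar S$ rounds the moduli of the entries of $S$ and keeps their signs. It is continuous with finitely many values, so it is locally constant on $O$.

Next, $U(\tau M)\bar S(M)V(\tau M)^*$ stays in $X$ as $\tau$ decreases from $1$ to $0$. The inclusion is therefore homotopic to a locally constant map. ∎

**Claim 3.** *For $\mathbb F=\mathbb C$, the ring $H^*(X;\mathbb Q)$ has a nonzero product of $r+D$ classes of positive degree.*

*Proof.* The map $M\mapsto|M|$ is a fiber bundle with fiber $\mathrm{St}(m,r)$. Its base is a simply connected complex flag manifold $Y$ of complex dimension $D$. By Lemma 5, the total Betti numbers of the fiber and the base are $2^r$ and $\mu=n!/\prod_ln_l!$.

The diagonal unitary $m\times m$ matrices $\Theta$ act on $X$ by $M\mapsto\Theta M(\iota^*\Theta\iota)^{-1}$. The fixed points are the diagonal matrices in $X$. They form $\mu$ disjoint tori of dimension $r$. By Lemma 6, the total Betti number of $X$ is at least $2^r\mu$.

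This is the total dimension of the second page of the Serre spectral sequence. So all its differentials vanish, and restriction to the fiber is surjective.

Lift the $r$ exterior generators of the fiber to classes $x_1,\dots,x_r$ on $X$. Let $\omega\in H^2(Y;\mathbb Q)$ satisfy $\omega^D\ne0$. By the Leray–Hirsch theorem, the square-free monomials in the $x_i$ form a basis of $H^*(X)$ over $H^*(Y)$. Hence $\omega^Dx_1\cdots x_r\ne0$. ∎

Suppose that $k$ heads gave error below $1/d$ at every point of $X$. By Claim 2 and Lemma 4, every product of $k$ classes of positive degree would vanish. Since $k\le r+D$, this contradicts Claim 3. ∎

### C.3 Proof of Theorem 2

**Part 2.** Circle starts exist when $m\ge2n$, so Section C.1 applies unchanged.

For the lower bound, take $d=2n-1$ and $n_1=\dots=n_n=1$ in Section C.2. Polar decomposition identifies $X$ with the product of $\mathrm{St}(m,n)$ and the complete real flag manifold. By Lemma 5(2) and the Künneth formula, $H^*(X;\mathbb Z/2)$ has a nonzero product of $n+n(n-1)/2$ classes of positive degree. Apply Claim 2 and Lemma 4.

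**Part 1, upper bound.** Choose the starts as in Lemma 3. By Section C.1, it suffices to find a good index for every $M$ and $d$. At most $n(n-1)/2$ indices fail the condition on $Q_j$.

If $m>n$, at most $\psi(n)/\psi(1)\le n(n+1)/2$ indices have $c_j>0$. So $n^2+1$ starts suffice.

If $m=n$, take $n(n-1)+1$ starts for each sign of $\det R_j$, and consider those with $\det R_j=\det\Omega$. For them, $c_j$ is the multiplicity of the eigenvalue $-1$ of a special orthogonal matrix, so it is even. Since $\psi(2)=1$, at most $\psi(n)=n(n-1)/2$ of them have $c_j>0$. One is therefore good.

Both constructions use at most $2n^2$ starts.

**Part 1, lower bound.** Let $a=\lfloor n/4\rfloor$. Let $\mathcal G$ be the Grassmannian of real projections $P$ of rank $2a$ supported on the first $4a$ coordinates. Let $\xi$ be its tautological bundle. We use the inputs $M=\iota P$.

Consider the open subset of $\mathcal G$ on which a given head has error below $1/2$. There the set $\mathcal I=\{i:|S_{ii}|>1/2\}$ is locally constant and has $2a$ elements, by Weyl's inequality. Let $v_i$ be the columns of $V$. A nonzero $x\in\operatorname{span}\{v_i:i\in\mathcal I\}$ satisfies $\|USV^*x\|>\|x\|/2$, and hence $Px\ne0$.

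Thus the vectors $Pv_i$, $i\in\mathcal I$, trivialize $\xi$ on this open set, and the Pontryagin class $p_1(\xi)$ vanishes there. Lemma 7 gives $p_1(\xi)^{a^2}\ne0$. By Lemma 4, $k\le a^2$ such sets cannot cover $\mathcal G$. ∎

### C.4 Proof of Theorem 3: Lower Bound

Keep $a$, $\mathcal G$, $\xi$ and $M=\iota P$ from Section C.3, and put $r=2a$. The heads may be real or complex. A head with small loss need not trivialize $\xi$. We show that it still gives a bundle map with a small kernel, even though its columns are unordered.

**Claim 4.** *Each head defines a continuous bundle map $\Phi:\xi\otimes\mathbb C\to\mathbb C^r$ with*
$$\dim\ker\Phi_P\le8\,\ell(\iota P;U,V)\qquad\text{for all }P\in\mathcal G.$$

*Proof.* Let $B=V^*PV$, and let $w_i\in[0,1]$ be its diagonal entries. We have
$$\Lambda-B=U^*(M-UV^*P)V,\qquad \|M-UV^*P\|_F^2=2(r-\operatorname{Re}\operatorname{Tr}\Lambda).$$
Since $B$ is a projection and $\|M\|_*=r$,
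$$\sum_iw_i(1-w_i)=\|\mathrm{D^c}(B)\|_F^2\le2\|\mathrm{D^c}(\Lambda)\|_F^2+2\|\Lambda-B\|_F^2\le4\ell.$$
Put
$$\mathcal I=\{i:w_i>1/2\},\qquad \delta_0=\sum_{i\notin\mathcal I}w_i,\qquad\delta_1=\sum_{i\in\mathcal I}(1-w_i).$$
Then $\delta_0+\delta_1\le8\ell$. Since $\sum_iw_i=r$, we also have $|\mathcal I|-r=\delta_1-\delta_0$.

Fix an $r\times n$ Vandermonde matrix $A$ with distinct nodes, so that any $r$ of its columns are independent. Define
$$\Phi_P(x)=A\,\operatorname{diag}\big((w_i-\tfrac12)_+\big)\,V^*x,\qquad x\in\operatorname{ran}P\otimes\mathbb C.$$
This is continuous in $(P,x)$.

Before $A$ is applied, the kernel is the intersection of the complex ranges of $P$ and $\Pi$, where $\Pi$ projects onto $\operatorname{span}\{v_i:i\notin\mathcal I\}$. Its dimension is at most $\operatorname{Tr}(P\Pi)=\delta_0$. The image consists of vectors supported on $\mathcal I$, and on these $A$ has nullity at most $(|\mathcal I|-r)_+$. Therefore
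$$\dim\ker\Phi_P\le\delta_0+(\delta_1-\delta_0)_+\le8\ell.\qquad∎$$

Let $h=\lceil\sqrt{2k}\rceil$ and $s=\lfloor a/h\rfloor=\lfloor n/(4h)\rfloor$. We have $h\le2\sqrt k$ and $k\le n^2/64$. So $s\ge1$ and $s\ge n/(16\sqrt k)$.

Consider the rational class
$$\zeta=\det\big(c_{2s+j-i}(\xi\otimes\mathbb C)\big)_{1\le i,j\le2s},$$
where $c_i$ here denotes a Chern class. By Claim 4 and Lemma 8, $\zeta$ vanishes on each open set
$$O_j=\{P\in\mathcal G:\ell(\iota P;U_j,V_j)<s/4\}.$$

Rationally, the odd Chern classes of $\xi\otimes\mathbb C$ vanish and $c_{2i}=(-1)^ip_i(\xi)$. Sorting rows and columns by parity splits the determinant into two equal blocks. Hence
$$\zeta=\Big(\det\big(p_{s+j-i}(\xi)\big)_{1\le i,j\le s}\Big)^2.$$
Since $2k\le h^2$ and $hs\le a$, Lemma 7 gives $\zeta^k\ne0$. By Lemma 4, some $P$ lies in none of the $O_j$. On that input every head has loss at least $s/4\ge n/(64\sqrt k)$. ∎

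### C.5 Proof of Theorem 3: Upper Bound

Choose the starts as in Lemma 3. By the subsequence argument used for (7), it suffices to bound the average loss of limit states $(W_j,V_j)$ at a limit input $M$.

Put $U_j=W_j\iota V_j$ and $\Delta_j=M-U_j\Sigma V_j^*$. Then
$$\Delta_j=(\Omega-W_j\iota)|M|+W_j\iota\big(|M|-V_j\Sigma V_j^*\big). \tag{8}$$
The first term has norm at most $2$. By Proposition 1 with $\theta=0$, it has rank at most $c_j=\dim N(R_j,\Omega)$. For the second term, use
$$|M|-V_j\Sigma V_j^*=\int_0^1(P_\theta-\Pi_{j,\theta})\,d\theta.$$
A difference of two projections has norm at most $1$, so Proposition 1 gives
$$\|\Delta_j\|_*\le2c_j+2\int_0^1b(Q_j,E_\theta)\,d\theta.$$
Lemma 3(2–3), Cauchy–Schwarz and $\sqrt k\le n/8$ now give
$$\frac1k\sum_j\|\Delta_j\|_*\le2+\frac{3n}{\sqrt k}\le\frac{13n}{4\sqrt k}.$$
Finally, $U_j^*MV_j=\Sigma+U_j^*\Delta_jV_j$ and $\|\Delta_j\|\le2$. Thus
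$$\ell(M;U_j,V_j)\le\tfrac12\|\Delta_j\|_F^2+\|\Delta_j\|_*\le2\|\Delta_j\|_*.$$
The limit superior of the worst-case average loss is therefore at most $6.5\,n/\sqrt k$. ∎

### C.6 Proof of Theorem 4

Put $D=n(n-1)/2$, so that $k=D+n+1$. We first make Lemmas 2 and 3(1) quantitative.

**The starts $Q_j$.** For a unitary $F$, let $F_{[r]}$ be its first $r$ columns. Set
$$\tau(F,Q)=\min_{1\le r<n}\sigma_{\min}(F_{[r]}^*Q_{[r]}).$$
This function is 1-Lipschitz in $F$ and does not depend on the phases of its columns.

Up to these phases, $F$ is a product of $D$ Givens rotations in a fixed sequence of coordinate planes. Each rotation is a 1-Lipschitz function of each of two angles. Rounding the angles gives an $\eta$-net, up to phases, of size at most $(14D/\eta)^{2D}$.

For fixed $F$ and $\eta\le1/2$, Lemma 9 gives $\Pr[\tau(F,Q_j)<2\eta]\le n^3\eta^2$. The probability that some $F$ has $\tau(F,Q_j)<\eta$ for $D+1$ indices is therefore at most
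$$(14D/\eta)^{2D}\,2^k\,(n^3\eta^2)^{D+1}=\eta^2\,e^{\mathcal O(n^2\log n)}.$$
This is at most $1/2$ for some $\eta$ with $\log(1/\eta)=\mathcal O(n^2\log n)$. Assume from now on that this event does not occur.

**The starts $R_j$.** Put $\eta'=1/(nk)$. Suppose that $n+1$ indices have unit vectors $x_j$ with $\|(\Omega+R_j\iota)x_j\|<\eta'$. The computation in Section B.3 gives
$$|1-e^{\mathrm i(\alpha_{j'}-\alpha_j)}|\,|x_j^*x_{j'}|<2\eta'.$$
For $j\ne j'$ the first factor is at least $4/k$, so $|x_j^*x_{j'}|<1/(2n)$. The Gram matrix of these $n+1$ vectors in $\mathbb C^n$ is then strictly diagonally dominant, which is impossible.

Now fix $M$, with ordered right singular vectors $F=[f_1,\dots,f_n]$. Since $k>D+n$, some start $(R,Q)$ satisfies both $\tau(F,Q)\ge\eta$ and $\sigma_{\min}(\Omega+R\iota)\ge\eta'$. We bound the two terms of (8) for this start at depth $K$.

**The second term.** Let $\gamma_r=\sigma_r-\sigma_{r+1}$. Let $P^{(r)}$ and $\Pi^{(r)}$ project onto $L_r(F)$ and $L_r(V_K)$. The estimate (4) gives
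$$\|P^{(r)}-\Pi^{(r)}\|\le\eta^{-1}\Big(\frac{1+\sigma_{r+1}^2}{1+\sigma_r^2}\Big)^K\le\eta^{-1}e^{-K\gamma_r^2/2}.$$
We have $|M|-V_K\Sigma V_K^*=\sum_{r<n}\gamma_r(P^{(r)}-\Pi^{(r)})$ and $\sum_r\gamma_r\le1$. Using the trivial bound $1$ when $\gamma_r\le\epsilon/(8n)$, we obtain
$$\big\||M|-V_K\Sigma V_K^*\big\|\le\epsilon/8+\eta^{-1}e^{-K\epsilon^2/(128n^2)}.$$

**The first term.** The subspace $E=\{(\Omega x,\iota x):x\in\mathbb C^n\}$ is invariant under $C$, and $C$ has norm at most $1$ on $E^\perp$. The vector $z_i=(\Omega f_i,\iota f_i)$ is an eigenvector with eigenvalue $(2+\sigma_i)/(2-\sigma_i)\ge e^{\sigma_i}$.

Choose $y$ with $(\Omega+R\iota)^*Ry=2f_i$ and $\|y\|\le2/\eta'$. Then $(Ry,y)=z_i+z'$, where $z'\perp E$ and $\|z'\|\le2\sqrt2/\eta'$. Applying $C^K$ and rescaling shows that $z_i$ is within $2\sqrt2\,e^{-K\sigma_i}/\eta'$ of $\Gamma(W_K)$. Therefore
$$\|(\Omega-W_K\iota)f_i\|\le4e^{-K\sigma_i}/\eta'.$$
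Since $\sigma e^{-K\sigma}\le1/(2K)$, it follows that
$$\big\|(\Omega-W_K\iota)|M|\big\|_F\le2n^{3/2}k/K.$$

For a suitable $K=\mathcal O(n^4\epsilon^{-2}\log(n/\epsilon))$, the two bounds give $\|\Delta\|\le\epsilon/2$. The chosen $S$ satisfies $\|S-\Sigma\|\le\|\Delta\|$, so the backward error is at most $\epsilon$. ∎

## D Auxiliary Lemmas

**Lemma 4** (Cup Products; Cornea et al., 2003). *If open sets $O_1,\dots,O_k$ cover $X$ and each class $x_j\in H^*(X)$ restricts to zero on $O_j$, then $x_1\cdots x_k=0$.*

Indeed, the product lifts to $H^*(X,\bigcup_jO_j)=0$.

**Lemma 5** (Stiefel and Flag Manifolds; Borel, 1953).

1. *Over $\mathbb C$, the ring $H^*(\mathrm{St}(m,r);\mathbb Q)$ is an exterior algebra on $r$ generators of odd degree. The flag manifold of type $(n_l)$ has total Betti number $n!/\prod_l n_l!$. It is a smooth projective variety of dimension $D=\sum_{l<l'}n_ln_{l'}$, so its hyperplane class satisfies $\omega^D\ne0$.*
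2. *Over $\mathbb R$ and for $m>n$, the ring $H^*(\mathrm{St}(m,n);\mathbb Z/2)$ has classes of degrees $m-n,\dots,m-1$ with nonzero product. The complete flag manifold of $\mathbb R^n$, an iterated projective bundle, has mod 2 classes $y_i$ of degree one with $y_1^{n-1}y_2^{n-2}\cdots y_{n-1}\ne0$.*

**Lemma 6** (Fixed Points; Borel, 1960). *If a torus acts smoothly on a compact manifold, the total rational Betti number of the fixed set is at most that of the manifold.*

**Lemma 7** (Real Grassmannians). *Let $p_i$ be the rational Pontryagin classes of the tautological bundle on $\mathrm{Gr}(2a,\mathbb R^{4a})$. If $h,s\ge1$ and $hs\le a$, then*
$$\Big(\det(p_{s+j-i})_{1\le i,j\le s}\Big)^{h^2}\ne0.$$

*Proof.* There is a ring isomorphism
$$H^*(\mathrm{Gr}(2a,\mathbb R^{4a});\mathbb Q)\cong H^*(\mathrm{Gr}(a,\mathbb C^{2a});\mathbb Q)$$
that sends $p_i$ to the $i$th Chern class of the dual tautological bundle (Borel, 1953; Sadykov, 2017). The determinant maps to the Schubert class of the $s\times s$ square.

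Products of Schubert classes have nonnegative coefficients. The product of two classes contains the class whose diagram is obtained by adding row lengths, and the one obtained by adding column lengths, whenever these fit in the $a\times a$ square (Fulton, 1997). Hence the $h^2$th power contains the class of the $hs\times hs$ square, which is nonzero. ∎

**Lemma 8** (Thom–Porteous; Arbarello et al., 1985, Chapter II, §4). *Let $E$ be a complex bundle of rank $r$ over a manifold, and let $1\le s\le r$. If a continuous bundle map $\Phi:E\to\mathbb C^r$ has kernel of dimension less than $s$ everywhere, then $\det(c_{s+j-i}(E))_{1\le i,j\le s}=0$.*

No transversality is needed here. On the bundle of $s$-planes $L\subseteq E$, the map $\Phi$ gives a nowhere-zero section of $\operatorname{Hom}(L,\mathbb C^r)$. The top Chern class of this bundle therefore vanishes, and its pushforward is the stated determinant up to sign.

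**Lemma 9** (Corners of Haar Matrices; Banks et al., 2023). *If $A$ is an $r\times r$ corner of a complex Haar unitary $n\times n$ matrix, with $1\le r<n$, then for $0<s\le1$,*
$$\Pr[\sigma_{\min}(A)<s]=1-(1-s^2)^{r(n-r)}\le r(n-r)s^2.$$
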